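\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Convex Optimization with Switching Cost in Any Dimension with One Stochastic Gradient per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization with linear switching cost in $\R^d$ when each round reveals only the cost at the current action, possibly up to a constant factor, and one noisy gradient there. For general convex costs, a competitive algorithm with noisy gradients was known only for $d=1$. For smooth convex costs and zero-mean noise of relative size $\alpha$, we give an algorithm with competitive ratio $O((1+\alpha^2)d^3)$, up to factors polynomial in $\log d$ and $\log\log T$. A single random bit about one partial derivative already gives a ratio polynomial in $d$ and $\log\log T$. When the cost is known up to a factor of two, the quadratic dependence on $\alpha$ is optimal, and the ratio becomes polynomial in $T$ if either smoothness or unbiasedness is dropped. For deterministic algorithms, biased noise forces a ratio polynomial in $T$ already for $d=2$ with exact costs.
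\end{abstract}

\section{Introduction}
In online convex optimization with switching cost (OCO-S), an algorithm starts at a point $x_0$ of a convex set $\cX\subset\R^d$ and faces convex functions $f_1,\dots,f_T:\cX\to\R^+$. It picks $x_t\in\cX$ in round $t$, and its total cost is
\begin{equation}\label{eq:cost}
\sum_{t=1}^T f_t(x_t)+\|x_t-x_{t-1}\|,
\end{equation}
where the norm is Euclidean. The first term is the hitting cost and the second is the switching cost. The problem comes from the provisioning of data centers \cite{lin}. There the function $f_t$ is not available as a formula. An operator sees the cost of the current configuration and can at best estimate how that cost would respond to a small change. This paper asks whether such estimates suffice to compete with the offline optimum when $d>1$.

\subsection{Prior Work}
When $f_t$ is revealed in full before $x_t$ is chosen, there is a $2$-competitive algorithm for $d=1$ \cite{bansal}. For general $d$, the first finite ratio \cite{blls} was improved to $O(d)$ in \cite{aggt,sellke}, and a matching lower bound was recently proved for convex body chasing \cite{christianson}.

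Exact local information is also enough. Sellke \cite[Section 4]{sellke} observed that one exact value and one exact gradient per round give ratio $O(d(1+L))$ for $L$-Lipschitz costs. Senapati and Vaze \cite{senapati} treat strongly convex costs with several delayed gradients per round.

The closest work is that of Shah, Chandrasekhar and Vaze \cite{shah}. They consider $d=1$ with one value and one gradient per round, either fresh or stale. They allow the gradient an arbitrary error that is smaller than its magnitude, and give an upper bound quadratic in the noise and a lower bound linear in it. On the line, such an error never changes the descent direction. In higher dimensions it does, and to our knowledge no competitive algorithm with noisy gradients was known for general convex costs in any dimension $d\ge2$.

Other work on noisy feedback bounds the regret by a power of $T$, for example \cite{yang} without switching cost and \cite{scale} for quadratic costs in a stochastic environment. Under our assumptions, the usual analysis of stochastic gradient descent gives a competitive ratio of order $T^{1/3}$.

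Let $\cX$ be compact with diameter at most $D$. Let $C_\cA$ be the cost \eqref{eq:cost} of an online algorithm $\cA$, and let $C_\opt$ be the minimum of \eqref{eq:cost}. We define the competitive ratio as
\[
\mu_\cA=\sup\frac{\E\,C_\cA}{C_\opt+D},
\]
where the supremum is over inputs with $T$ rounds. The term $D$ is the customary additive constant of competitive analysis; the definition in \cite{shah} does not include it.

\subsection{Contributions}
Below, $\alpha$ is the size of the gradient error relative to the norm of the gradient.
\begin{itemize}
\item For smooth costs and zero-mean noise, we give an algorithm with ratio $(1+\alpha^2)d^3\,\mathrm{poly}(\log d,\log\log T)$, with fresh or stale feedback (Theorem~\ref{thm:main}). The noise may be much larger than the gradient, and the cost need only be known up to a constant factor.
\item The ratio stays polynomial in $d$ and $\log\log T$ if the gradient is replaced by one random partial derivative, or by one random bit about it (Corollary~\ref{cor:main}).
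\item With costs known up to a factor of two, every algorithm has ratio $\Omega(\min\{\alpha^2,T\})$. Without smoothness the ratio is $\Omega(\alpha\sqrt T)$ for $\alpha\le1$ (Theorem~\ref{thm:var}).
\item The tolerance of arbitrary errors shown in \cite{shah} is special to $d=1$. In the plane, such errors force ratio $\Omega((\alpha^2T)^{1/3})$ on deterministic algorithms, even with exact costs (Theorem~\ref{thm:bias}).
\end{itemize}

\section{System Model}
Round $t$ has an oracle that is queried once. At a point $x\in\cX$ it returns a number $V_t(x)$ and a vector $G_t(x,\omega_t)$. The seeds $\omega_1,\dots,\omega_T$ are independent of each other and of the algorithm's random choices. The functions $f_t$, $V_t$, $G_t$ and the laws of the seeds are fixed in advance and unknown. As in \cite{shah}, the query must be made at the current action, and there are two settings.
\begin{enumerate}[label=(\alph*)]
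\item \textbf{Fresh setting:} oracle $t$ is queried at $x_{t-1}$, and then $x_t$ is chosen.
\item \textbf{Stale setting:} $x_t$ is chosen, and then oracle $t$ is queried at $x_t$.
\end{enumerate}
In both settings $q_t$ denotes the point at which oracle $t$ is queried. The following assumptions are made for all $t$ and all $x\in\cX$.

\begin{assumption}\label{a:value}
The value is correct up to a factor $\beta\ge1$: $f_t(x)/\beta\le V_t(x)\le f_t(x)$.
\end{assumption}
\begin{assumption}\label{a:mean}
The gradient is unbiased: $\E\,G_t(x,\omega_t)$ is a subgradient of $f_t$ at $x$.
\end{assumption}
\begin{assumption}\label{a:var}
The second moment is controlled by the cost: $\E\|G_t(x,\omega_t)\|^2\le\sigma f_t(x)$.
\end{assumption}

The algorithm knows $\cX$, $T$, $\beta$ and $\sigma$. Assumption A\ref{a:var} is a form of the weak growth condition of stochastic optimization \cite{vaswani}. We call a cost \emph{$M$-smooth} if it is convex and nonnegative on all of $\R^d$ and has an $M$-Lipschitz gradient. A gradient step of length $\|\nabla f\|/M$ lowers such a function by at least $\|\nabla f\|^2/(2M)$, so
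\begin{equation}\label{eq:self}
\|\nabla f(x)\|^2\le 2Mf(x).
\end{equation}
Thus A\ref{a:var} holds for smooth costs with relative noise.

\section{Algorithm}\label{sec:alg}
With exact information, one replaces $f_t$ by the positive part of its tangent plane and runs a full-information algorithm. With noise this fails. Across $\cX$, the estimated plane can be off by about $D\sqrt{\sigma f_t(q_t)}$, which dwarfs $f_t(q_t)$ when the cost per round is small. Standing still and averaging many gradients fails too. The average plane says little about a moving comparator, which may avoid all the cost through tiny, well-timed moves.

Our algorithm, \textbf{Split-Sample Cutting (SSC)}, keeps moving while it averages. It builds weighted sums of tangent planes whose gradients have \emph{bounded partial sums}, so that a comparator can profit only in proportion to the distance it travels. These sums are built recursively, and each level of the recursion reads the gradients of its own random subset of the rounds.

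\subsection{Combining cuts}
A \emph{cut at $p$ with value $r$} is an affine function $\ell$ on $\R^d$ with $\ell(p)=r$ and $\|\nabla\ell\|\le1$. The basic step merges many cuts into one and keeps almost all of their value. The bound on the partial sums does not depend on the number of cuts.

\begin{lemma}\label{lem:combine}
Let $0<\eps\le1/2$ and $Q=d/\eps$, and let $N$ be the least positive integer with $N\ge32d\eps^{-2}\ln(1+2NQ)$. For every $z\in\R^d$, $r>0$ and positive multiple $n$ of $N$, there is a deterministic procedure $\textsc{Combine}(z,n,r)$ that names points $p_1=z,p_2,\dots,p_n$ and receives, after naming $p_i$, an arbitrary cut $\ell_i$ at $p_i$ with value $r$. For every $m\le n$:
\begin{enumerate}[label=(\roman*)]
\item The points $p_1,\dots,p_m$ are within distance $4nr$ of $z$, and the closed path through them has length at most $8Nnr$.
\item After $m$ cuts, the procedure provides weights $\lambda_1,\dots,\lambda_m\in[0,1]$ such that
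\[
\sum_{i\le m}\lambda_i\ell_i(z)\ge(m-4\eps n)r,\qquad
\Big\|\sum_{i\le m}\lambda_i\nabla\ell_i\Big\|\le\frac12,\qquad
\max_{l\le m}\Big\|\sum_{i\le l}\lambda_i\nabla\ell_i\Big\|\le2NQ .
\]
\end{enumerate}
\end{lemma}

The procedure is given in Appendix~\ref{app:combine}. Inside blocks it uses a discrete dual form of Sellke's functional Steiner point \cite{sellke}. Across blocks it uses continuous exponential weights, as in \cite{hak}.

\subsection{Parameters and preprocessing}
Dividing all distances and costs by $D$ leaves gradients unchanged and replaces $\sigma$ by $\sigma D$. We therefore describe SSC for $D=1$.

Let $k$ be the least positive integer with $(4/3)^k\ge1+\log_2T$. Put $K=k+1$ and $\eps=1/(32K)$, and take $Q$ and $N$ from Lemma~\ref{lem:combine}. Define
\begin{equation}\label{eq:par}
\Lambda=\frac{2K^2\ln N}{\eps^2},\qquad
\nu=\frac{\eps^2}{32K^2\Lambda N},\qquad
\Gamma=\frac{\beta(1+\sigma)}{\nu}.
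\end{equation}
Let $e_k=0$ and $e_{j-1}=e_j+1+\lfloor e_j/3\rfloor$ for $j=k,\dots,0$. For $-1\le j\le k$, set
\begin{equation}\label{eq:scales}
r_j=4N^{-e_j},\qquad s_j=\frac{r_j}{\Lambda(e_j+1)},\qquad u_j=\big(1-16\eps(j+1)\big)r_j .
\end{equation}
For $j\ge0$ let $n_j=r_j/r_{j-1}$, which is a multiple of $N$.

In round $t$, SSC holds a point $z_t\in\R^d$, and the query point $q_t$ is the projection of $z_t$ onto $\cX$. In the stale setting it plays $x_t=q_t$. In the fresh setting it plays $x_t=q_{t+1}$ for $t<T$, and $x_T=x_{T-1}$. We will have $q_1=x_0$, so the queries are legal in both settings.

Let $o_t$ be the unit vector along $z_t-q_t$, or $0$ if $z_t\in\cX$. With $G=G_t(q_t,\omega_t)$ and $a_+=\max\{a,0\}$, define
\begin{equation}\label{eq:pre}
v_t=\frac{V_t(q_t)}{\Gamma},\qquad g_t=\frac{G+(-\ip{G}{o_t})_+\,o_t}{\Gamma}.
\end{equation}
This way of removing the constraint is due to Cutkosky \cite{cutkosky}. Round $t$ is \emph{$j$-light} if $s_{-1}<v_t\le s_j$, and it has \emph{class $j$} if $s_{j-1}<v_t\le s_j$. After each query, SSC draws an independent \emph{label} $J_t$ uniformly from $\{1,\dots,K\}$.

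\subsection{The recursion}
SSC runs $\textsc{Call}(k,x_0)$ repeatedly until round $T$. Each such run is a \emph{phase}.

\begin{algorithm}[h]
\caption{$\textsc{Call}(j,z)$, a call of level $j$ with center $z$}
\begin{algorithmic}[1]
\State Until the $v_t$ of the $j$-light rounds of this call add up to at least $r_j$:
\State \quad If $j=0$, use $z_t=z$ in every round.
\State \quad If $j\ge1$, run $\textsc{Combine}(z,n_j,u_{j-1})$. When it names $p_i$, run $\textsc{Call}(j-1,p_i)$,
\Statex \qquad obtain weights $w^{(i)}$ and a vector $R_i$, and answer with $\ell_i(y)=u_{j-1}+\ip{R_i}{y-p_i}$.
\State If $j\ge1$, let $\lambda_1,\dots,\lambda_m$ be the weights of \textsc{Combine} for the $m$ finished subcalls.
\State Set $w_t=1$ on rounds of class $j$, $w_t=\lambda_iw^{(i)}_t$ on $(j-1)$-light rounds of finished subcall $i$, and $w_t=0$ otherwise.
\State If $j<k$, set $\widetilde R=K\sum_{t:\,J_t=j+1}w_t\,g_t\,\mathbf 1\{\|g_t\|\le\sqrt{\nu s_j}\}$ and let $R$ be its projection onto the unit ball.
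\State \Return $w$, and also $R$ if $j<k$.
\end{algorithmic}
\end{algorithm}

The test in line 1 is made after every round, for all running calls, from the lowest level up. When a call finishes, the calls still running inside it are abandoned. Each finished subcall contributes at least $r_{j-1}$ to the sum in line 1. Hence a level-$j$ call starts at most $n_j$ subcalls, and \textsc{Combine} never runs out of points. Gradients with label $K$ are never used. The analysis uses those rounds to bound $C_\opt$ from below.

\section{Unbiased Gradient Setting}
For a path $y=(y_1,\dots,y_T)$ in $\cX$, write $\cH(y)=\sum_tf_t(y_t)$ and $\cM(y)=\sum_{t\ge2}\|y_t-y_{t-1}\|$.

\begin{theorem}\label{thm:main}
Under A\ref{a:value}--A\ref{a:var}, in both the fresh and the stale setting, every path $y$ in $\cX$ satisfies
\[
\E\,C_{\mathrm{SSC}}\le O(\beta K)\,\cH(y)+\rho\,\big(\cM(y)+D\big),\qquad
\rho=O\big(\beta^2(1+\sigma D)\,d^3K^{14}\log^3(dK)\big),
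\]
where $K=O(\log\log T)$ and the implied constants are absolute. In particular $\mu_{\mathrm{SSC}}=O(\rho)$.
\end{theorem}

The number of levels arises as follows. If a subcall accumulates value $r$, its gradient is estimated with error about $\sqrt{\nu r}$. \textsc{Combine} chooses its weights after seeing these errors, so $n$ of them may add up to $n\sqrt{\nu r}$ with no cancellation. This is harmless when $n$ is well below $r^{-1/2}$, and one level can therefore raise the scale from $r$ to about $r^{3/4}$. The gradient of the merged cut is then estimated again from rounds whose gradients played no part in choosing the weights, which removes the accumulated error. After $O(\log\log T)$ levels the scale has grown from $1/T$ to a constant.

Each level loses only an $O(1/K)$ fraction of the value, and the other overheads add across levels instead of multiplying. This accounting is in the spirit of the recursion of Bartal, Blum, Burch and Tomkins \cite{bbbt} for metrical task systems. The proof is in Appendix~\ref{app:main}.

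\begin{corollary}\label{cor:main}
Let the costs be $M$-smooth and let A\ref{a:value} hold. Theorem~\ref{thm:main} applies to each of the following kinds of feedback.
\begin{enumerate}[label=(\alph*)]
\item An unbiased gradient with $\E\|G_t-\nabla f_t\|^2\le\alpha^2\|\nabla f_t\|^2$. Here $\sigma=2M(1+\alpha^2)$.
\item The partial derivative $\partial_If_t$ for a uniformly random coordinate $I$ known to the algorithm. Here $\sigma=2Md$.
\item For such a coordinate, a random sign with mean $\partial_If_t/\sqrt{2M\beta V_t}$. Here $\sigma=2M\beta d^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
All three follow from \eqref{eq:self}. In (b), let $G_t$ have $d\,\partial_If_t$ in coordinate $I$ and zeros elsewhere. In (c), the stated mean lies in $[-1,1]$, and we put $d\sqrt{2M\beta V_t}$ times the sign in coordinate $I$. If $V_t=0$, the gradient vanishes and we take $G_t=0$.
\end{proof}

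\subsection{Lower Bound on Competitive Ratio}
The next result shows that the linear dependence on $\sigma$, and hence the quadratic dependence on $\alpha$, cannot be improved. It also shows that small relative noise is not enough without smoothness.

\begin{theorem}\label{thm:var}
Let $\beta=2$. Suppose that $G_t$ has a subgradient $g$ as its mean and that $\E\|G_t-g\|^2\le\alpha^2\|g\|^2$. There are domains with $D=O(1)$ and $d=O(\log 2T)$ on which every randomized algorithm, in either setting, satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\mu_\cA=\Omega(\min\{\alpha^2,T\})$ for $2$-smooth costs, if $\alpha\ge1$;
\item $\mu_\cA=\Omega(\alpha\sqrt T)$ for $2$-Lipschitz costs, if $0<\alpha\le1$.
\end{enumerate}
\end{theorem}

Both instances hide the minimizer in a random direction that approximate values do not reveal, a device familiar from optimization with erroneous oracles \cite{singer}. The proof is in Appendix~\ref{app:var}.

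\section{Biased Gradient Setting}
We now drop A\ref{a:mean}. The oracle may return any vector with
\begin{equation}\label{eq:bias}
\|G_t(x)-\nabla f_t(x)\|\le\alpha\|\nabla f_t(x)\|,\qquad 0<\alpha<1 .
\end{equation}
As in \cite{shah}, the error is arbitrary but smaller than the gradient, so $-G_t$ is always a descent direction. For smooth costs A\ref{a:var} still holds.

\begin{theorem}\label{thm:bias}
Consider $4$-smooth costs and oracles satisfying \eqref{eq:bias}. There are domains with $D=O(1)$ on which, in either setting:
\begin{enumerate}[label=(\alph*)]
\item for $d=2$ and $\beta=1$, every deterministic algorithm has $\mu_\cA=\Omega((\alpha^2T)^{1/3})$;
\item for $d=O(\alpha^{-2}\log 2T)$ and $\beta=2$, every randomized algorithm has $\mu_\cA=\Omega(\alpha^2T)$.
\end{enumerate}
\end{theorem}

In both instances the gradient has a large fluctuating component and a small component that points to the optimum. The error erases the small one. This needs two independent directions, so it cannot happen on the line. The proof is in Appendix~\ref{app:bias}.

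\section{Conclusions}
A rough value and one stochastic gradient per round suffice for OCO-S with smooth costs in every dimension, with a ratio polynomial in $d$ and $\log\log T$ and linear in the variance. Without smoothness or without unbiasedness, the ratio can be polynomial in $T$. We have not determined whether the $\log\log T$ factors can be removed, or what the right power of $d$ is. Our lower bounds for randomized algorithms use inexact values, and we make no such claim for exact ones.

\appendices
\section{Proof of Lemma~\ref{lem:combine}}\label{app:combine}
Replacing each cut $\ell(y)$ by $\ell(z+ry)/r$, we may assume that $z=0$ and $r=1$. The $n$ steps are split into $N$ blocks of $b=n/N$ steps. Let $B_s$ be the closed ball of radius $s$ about the origin.

\textbf{Step 1: inside a block.} The block is given a center $c$. Number its cuts $\ell_1,\ell_2,\dots$. For $\theta\in B_Q$ put $h_0(\theta)=0$ and
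\[
h_i(\theta)=\max\Big\{\sum_{l\le i}\lambda_l\ell_l(c)\;:\;\lambda\in[0,1]^i,\quad
\theta-\sum_{l=l_0}^{i}\lambda_l\nabla\ell_l\in B_Q\ \text{ for }1\le l_0\le i\Big\}.
\]
The constraints are jointly convex in $(\theta,\lambda)$, so $h_i$ is concave. If $\lambda\in[0,1]$ and $\theta-\lambda\nabla\ell_i\in B_Q$, then
\begin{equation}\label{eq:rec}
h_i(\theta)\ge h_{i-1}(\theta-\lambda\nabla\ell_i)+\lambda\ell_i(c).
\end{equation}
In particular $h_i\ge h_{i-1}$. The $i$-th point of the block is
\[
p_i=c-\frac1{\mathrm{vol}\,B_{Q-1}}\int_{B_{Q-1}}\nabla h_{i-1}(\theta)\,d\theta .
\]
As soon as $h_i(0)\ge b$, the block \emph{freezes}: it repeats its last point and gives weight zero to all its later cuts.

Consider a cut $\ell_i$ received before freezing, and put $\varphi(\theta)=\ell_i(c-\nabla h_{i-1}(\theta))$. The average of $\varphi$ over $B_{Q-1}$ is $\ell_i(p_i)=1$. The right side of \eqref{eq:rec} is concave in $\lambda$, with derivative $\varphi(\theta-\lambda\nabla\ell_i)$ for almost every $(\theta,\lambda)$. Maximizing over $\lambda$ gives, for almost every $\theta\in B_Q$,
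\[
h_i(\theta)-h_{i-1}(\theta)\ge\int_0^1\varphi(\theta-\lambda\nabla\ell_i)_+\,\mathbf 1\{\theta-\lambda\nabla\ell_i\in B_Q\}\,d\lambda .
\]
Integrate over $B_Q$. Since $B_{Q-1}+\lambda\nabla\ell_i\subset B_Q$, the integral is at least $\int_{B_{Q-1}}\varphi_+\ge\mathrm{vol}\,B_{Q-1}$. So the average of $h_i$ over $B_Q$ grows by at least $(1-1/Q)^d\ge1-\eps$ per step, and concavity gives $h_i(0)\ge(1-\eps)i$.

Whether or not it froze, a complete block thus ends with $h_i(0)\ge(1-\eps)b$ for its last active index $i$. Take as its weights a maximizer for $h_i(0)$. The weighted sum of its cuts has value at least $(1-\eps)b$ at $c$. All suffix sums of the weighted gradients lie in $B_Q$, so their total has norm at most $Q$ and their prefix sums have norm at most $2Q$.

For the movement, let $U$ be uniform on the unit sphere. By the divergence theorem,
\[
p_{i+1}=c-\frac d{Q-1}\,\E\big[h_i((Q-1)U)\,U\big].
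\]
We have $d\le Q-1$, and $h_i$ is nondecreasing in $i$. Hence the path $p_1,\dots,p_{i+1}$ has length at most $\E\,h_i((Q-1)U)\le h_i(0)$. By the freezing rule, a block travels at most $b$, starting from $p_1=c$.

\textbf{Step 2: across blocks.} Let $u=(1-\eps)b$ and $\eta=\eps/(32u)$. Let $c_a$ be the center of block $a$. Let $L_a$ be the weighted sum of its cuts, lowered by a constant so that $L_a(c_a)=u$. Put
\[
F_a(y)=\tfrac12\|y\|+\sum_{l\le a}L_l(y)_+,\qquad Z_a=\int_{\R^d}e^{-\eta F_a(y)}\,dy .
\]
The center $c_{a+1}$ is the mean of the log-concave density $e^{-\eta F_a}/Z_a$, so $c_1=0$. As soon as $\min F_a\ge Nu$, the whole procedure freezes in the same way as a block.

Let $Y$ have density $e^{-\eta F_{a-1}}/Z_{a-1}$, and let $X=L_a(Y)/u$. Then $X$ is log-concave or constant, and $\E X=1$. With $\kappa=\E X_+\ge1$ we have $\E|X|\le2\kappa$. Every log-concave variable satisfies $\E X^2\le16(\E|X|)^2$ \cite[Theorem 5.22]{lv}, so $\E X^2\le64\kappa^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
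\[
\frac{Z_a}{Z_{a-1}}=\E\,e^{-\eps X_+/32}\le\E\,e^{-\eps X_+/(32\kappa)}\le1-\frac\eps{32}+\frac{\eps^2}{32}\le e^{-\eta(1-\eps)u}.
\]
On the other hand, $F_a$ is $(\frac12+NQ)$-Lipschitz, so $Z_a\ge e^{-\eta\min F_a}(1+2NQ)^{-d}Z_0$. By the choice of $N$,
\begin{equation}\label{eq:minF}
\min F_a\ge(1-\eps)ua-\frac d\eta\ln(1+2NQ)\ge\big((1-\eps)a-\eps N\big)u .
\end{equation}

Let $y^*$ minimize $F_a$. The condition $0\in\partial F_a(y^*)$ gives numbers $\gamma_l\in[0,1]$ with $\gamma_lL_l(y^*)=L_l(y^*)_+$, such that $-\sum_l\gamma_l\nabla L_l$ is a subgradient of $\frac12\|\cdot\|$ at $y^*$. Therefore
\[
\Big\|\sum_l\gamma_l\nabla L_l\Big\|\le\frac12,\qquad
\sum_l\gamma_lL_l(0)=\sum_lL_l(y^*)_++\tfrac12\|y^*\|=\min F_a .
\]

\textbf{Step 3: conclusion.} After $m$ cuts, let $a=\lfloor m/b\rfloor$, or let $a$ be the index at which the procedure froze if it has done so. Multiply the weights of block $l\le a$ by $\gamma_l$, and give all later cuts weight zero. By \eqref{eq:minF} or the freezing rule, the value at $0$ is at least
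\[
\big((1-\eps)\lfloor m/b\rfloor-\eps N\big)u\ge m-b-3\eps n\ge m-4\eps n .
\]
The total gradient has norm at most $1/2$, and the prefix sums have norm at most $(N-1)Q+2Q\le2NQ$. This proves (ii).

For (i), suppose $\min F_a<Nu$ and let $Y$ have density $e^{-\eta F_a}/Z_a$. Convexity and integration by parts give
\[
\E F_a(Y)-\min F_a\le\E\ip{\nabla F_a(Y)}{Y-y^*}=d/\eta\le\eps Nu .
\]
Thus $\|c_{a+1}\|\le2\,\E F_a(Y)\le3n$, and all points lie in $B_{4n}$. The closed path consists of at most $N-1$ jumps between blocks, each of length at most $7n$, of moves inside blocks with total length at most $n$, and of a return of length at most $4n$. Its length is at most $8Nn$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We take $D=1$. Let $\bar g_t$ be the expectation of $g_t$ over $\omega_t$ with $z_t$ held fixed, and define
\[
a_t(y)=v_t+\ip{\bar g_t}{y-z_t}.
\]
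In \eqref{eq:pre} we have $\|g_t\|\le\|G\|/\Gamma$ and $\ip{g_t}{o_t}\ge0$. Also $\ip{o_t}{y-q_t}\le0$ for $y\in\cX$. Hence $\ip{g_t}{y-z_t}\le\ip{g_t}{y-q_t}\le\ip{G}{y-q_t}/\Gamma$. Together with A\ref{a:value}--A\ref{a:var}, this gives
\begin{equation}\label{eq:basic}
a_t(y)\le f_t(y)/\Gamma\quad(y\in\cX),\qquad\|\bar g_t\|^2\le\E_{\omega_t}\|g_t\|^2\le\nu v_t .
\end{equation}

We record three facts about the parameters. First, $e_{j-1}+1\ge\frac43(e_j+1)$. So $e_0\ge\log_2T$ and $s_{-1}\le4/T$. Second, $e_{j-1}\le1+\frac43e_j$, so for $0\le j\le k$,
\[
\frac{r_j^2}{s_{j-1}}\le4\Lambda N\cdot N^{-2e_j/3}\Big(2+\frac43e_j\Big)\le8\Lambda N .
\]
By the choice of $\nu$, this implies
\begin{equation}\label{eq:small}
2Kr_j\sqrt{\nu/s_{j-1}}\le\eps .
\end{equation}
Third, $s_j\le\eps r_j$ and $r_{j-1}\le\eps r_j$. In particular, the $v_t$ of the $j$-light rounds of a level-$j$ call add up to at most $(1+\eps)r_j\le2r_j$.

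The weights of a finished level-$j$ call lie in $[0,1]$ and vanish outside its $j$-light rounds. To such a call we attach the affine function
\[
A(y)=K\sum_{t:\,J_t=K}w_t\,a_t(y).
\]
Here and below, sums run over the rounds of the call. The call is \emph{good} if
\begin{align}
K\sum_{t\text{ of class }j,\ J_t=K}v_t&\ge\sum_{t\text{ of class }j}v_t-\eps r_j,\label{eq:g1}\\
\|\widetilde R-\nabla A\|&\le\eps/n_{j+1},\label{eq:g2}
\end{align}
where \eqref{eq:g2} is required only for $j<k$. A phase is \emph{good} if every call that finishes during it is good.

\begin{lemma}\label{lem:good}
Given the history before it starts, a phase is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
Fix a level-$j$ call and condition on the history before it starts. Let the call run until it finishes or round $T$ ends, even if SSC would abandon it. This can only enlarge the event that it finishes and is not good.

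\emph{Condition \eqref{eq:g1}.} The value $v_t$, and whether round $t$ belongs to the call, are determined before $J_t$ is drawn. So the terms $v_t(1-K\mathbf 1\{J_t=K\})$, over the rounds of class $j$, are martingale differences. Their ranges have predictable lengths $Kv_t$, whose squares add up to at most $2K^2s_jr_j$. By the Azuma--Hoeffding inequality, \eqref{eq:g1} fails with probability at most
\[
\exp\Big(-\frac{\eps^2r_j}{K^2s_j}\Big)=N^{-2(e_j+1)} .
\]

\emph{Condition \eqref{eq:g2}.} Let $j<k$. For every round $t$ from the start of the call up to $T$, condition further on $\min\{J_t,j+1\}$, and on $\omega_t$ if $J_t\le j$. The subcalls, at all depths, use only gradients with labels at most $j$, and $v_t$ is a function of $z_t$. So this conditioning determines the duration of the call and all its $z_t$, $v_t$, $\bar g_t$ and $w_t$.

On the rounds with $J_t>j$, the labels and seeds remain independent. The seeds keep their laws, and the labels $j+1$ and $K$ each have probability $1/(K-j)\le1/2$. With $\tau=\sqrt{\nu s_j}$, the vector $\widetilde R-\nabla A$ is the sum over these rounds of the independent vectors
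\[
Y_t=Kw_t\Big(\mathbf 1\{J_t=j+1\}\,g_t\,\mathbf 1\{\|g_t\|\le\tau\}-\mathbf 1\{J_t=K\}\,\bar g_t\Big).
\]
Only $j$-light rounds contribute, and for them \eqref{eq:basic} gives
\[
\|Y_t\|\le K\tau,\qquad\|\E Y_t\|\le\frac{K\nu v_t}{2\tau},\qquad\E\|Y_t\|^2\le K^2\nu v_t .
\]
Thus $\|\sum_t\E Y_t\|\le\zeta$, where $\zeta=Kr_j\sqrt{\nu/s_j}$.

We use Bernstein's inequality in Euclidean space, which follows from \cite[Theorem 3.4]{pinelis}. It states that for independent mean-zero vectors of norm at most $a$, whose second moments add up to at most $S$, the sum has norm at least $\zeta$ with probability at most $2\exp(-\zeta^2/(2S+2a\zeta/3))$. Apply it to $Y_t-\E Y_t$, with $a=2K\tau$ and $S=2K^2\nu r_j$. It follows that $\|\sum_tY_t\|\le2\zeta$, except with probability at most
\[
2\exp\Big(-\frac{3r_j}{16s_j}\Big)\le2N^{-2(e_j+1)} .
\]
By \eqref{eq:small} at level $j+1$, we have $2\zeta\le\eps/n_{j+1}$.

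A phase starts at most $n_k\cdots n_{j+1}=N^{e_j}$ calls of level $j$, and the $e_j$ are distinct nonnegative integers. The total failure probability is therefore at most $\sum_j3N^{-e_j-2}\le6/N^2\le1/2$.
\end{proof}

\begin{lemma}\label{lem:induct}
In a good phase, every finished level-$j$ call with center $z$ satisfies
\[
A(z)\ge u_j,\qquad\|\nabla A\|\le1,\qquad
\max_{t'}\Big\|K\sum_{t\le t':\,J_t=K}w_t\bar g_t\Big\|\le3NQ(j+1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:combine}(i), every $z_t$ of the call is within distance $\sum_{i\le j}4r_i\le5r_j$ of $z$. Let $A^\circ$ be the part of $A$ that comes from rounds of class $j$, and let $W$ be the sum of $v_t$ over all rounds of class $j$. On these rounds $\|\bar g_t\|\le\sqrt{\nu v_t}\le v_t\sqrt{\nu/s_{j-1}}$. So \eqref{eq:small} and \eqref{eq:g1} give
\begin{equation}\label{eq:class}
K\sum_{t\text{ of class }j}\|\bar g_t\|\le\eps,\qquad A^\circ(z)\ge W-6\eps r_j .
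\end{equation}
We now use induction on $j$.

\textbf{Case 1: $j=0$.} Here $A=A^\circ$ and $W\ge r_0$, so \eqref{eq:class} gives all three claims.

\textbf{Case 2: $j\ge1$.} Let $A_1,\dots,A_m$ be the functions attached to the finished subcalls, so that $A=A^\circ+\sum_i\lambda_iA_i$. The $(j-1)$-light rounds have total value at most $(1+\eps)r_{j-1}$ in each finished subcall, and less than $r_{j-1}\le\eps r_j$ in the abandoned one, if there is one. Since the call finished and $m\le n_j$,
\begin{equation}\label{eq:mass}
mr_{j-1}+W\ge(1-2\eps)r_j .
\end{equation}
By induction $\|\nabla A_i\|\le1$. Projecting onto the unit ball therefore preserves \eqref{eq:g2}, and
\begin{equation}\label{eq:err}
\|\nabla\ell_i-\nabla A_i\|\le\eps/n_j .
\end{equation}
Also $A_i(p_i)\ge u_{j-1}=\ell_i(p_i)$ and $\|p_i-z\|\le4r_j$, so $A_i(z)\ge\ell_i(z)-4\eps r_j/n_j$. Hence
\begin{align*}
A(z)&\stackrel{(a)}{\ge}(m-4\eps n_j)u_{j-1}-4\eps r_j+W-6\eps r_j\\
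&\stackrel{(b)}{\ge}\frac{u_{j-1}}{r_{j-1}}\,(mr_{j-1}+W)-14\eps r_j
\stackrel{(c)}{\ge}\Big(\frac{u_{j-1}}{r_{j-1}}-16\eps\Big)r_j=u_j,
\end{align*}
where (a) uses Lemma~\ref{lem:combine}(ii) and \eqref{eq:class}, (b) uses $u_{j-1}\le r_{j-1}$, and (c) uses \eqref{eq:mass}.

Lemma~\ref{lem:combine}(ii), \eqref{eq:class} and \eqref{eq:err} also give $\|\nabla A\|\le\frac12+2\eps\le1$. Finally, a prefix sum has three parts. The whole subcalls in it contribute at most $2NQ+\eps$. A part of one further subcall contributes at most $3NQj$, by induction. The rounds of class $j$ contribute at most $\eps$. The total is at most $3NQ(j+1)$.
\end{proof}

\begin{lemma}\label{lem:phases}
Let $\Phi$ be the number of phases started, and let $B=3NQK$. Every path $y$ in $\cX$ satisfies
\[
\E\,\Phi\le2\Big(1+\frac K\Gamma\,\cH(y)+B\,\cM(y)\Big).
\]
\end{lemma}
\begin{proof}
Consider a finished good phase, occupying rounds $t_1,\dots,t_2$. Its center is $x_0$ and $u_k=2$, so Lemma~\ref{lem:induct} gives $A\ge1$ on $\cX$. By \eqref{eq:basic}, the nonnegativity of $f_t$ and summation by parts,
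\[
\frac K\Gamma\sum_{t=t_1}^{t_2}f_t(y_t)\ge K\sum_{t:\,J_t=K}w_ta_t(y_t)
\ge A(y_{t_2})-B\sum_{t=t_1+1}^{t_2}\|y_t-y_{t-1}\| .
\]
Summing over phases, at most $K\cH(y)/\Gamma+B\cM(y)$ of them are finished and good. At most one phase is unfinished. By Lemma~\ref{lem:good}, the expected number of phases that are not good is at most $\E\Phi/2$. Since $\Phi\le T$, rearranging proves the lemma.
\end{proof}

It remains to bound the cost in terms of $\Phi\ge1$.

\emph{Cost at the query points.} We have $f_t(q_t)\le\beta\Gamma v_t$. The $k$-light rounds thus contribute at most $2r_k\beta\Gamma=8\beta\Gamma$ per phase. The rounds with $v_t\le s_{-1}$ contribute at most $4\beta\Gamma$ in all. In any other round $v_t>s_k=4/\Lambda\ge4\nu$, so $f_t(q_t)\ge\Gamma v_t\ge4\sigma$. By A\ref{a:mean} and A\ref{a:var}, $f_t$ then has a subgradient at $q_t$ of norm at most $\sqrt{\sigma f_t(q_t)}\le f_t(q_t)/2$. As $D=1$, this gives $f_t(q_t)\le2f_t(y_t)$. Therefore
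\[
\sum_tf_t(q_t)\le12\beta\Gamma\Phi+2\cH(y).
\]

\emph{Switching cost.} Lengthen the path $(z_t)$ by a return to the center at the end of every call, finished or not. The path then splits into the closed paths of Lemma~\ref{lem:combine}(i). The one belonging to a level-$j$ call has length at most $8Nr_j$, and a phase has at most $r_k/r_j$ such calls. Projection onto $\cX$ does not increase distances, so
\[
\sum_t\|x_t-x_{t-1}\|\le32Nk\,\Phi\le\frac{\Phi}{\nu}\le\frac{\Gamma\Phi}{1+\sigma}.
\]

\emph{The two settings.} In the stale setting $x_t=q_t$. In the fresh setting, let $\Delta=\|x_t-x_{t-1}\|\le1$. The subgradient inequality at $x_t$ gives
\[
f_t(x_t)\le f_t(q_t)+\Delta\sqrt{\sigma f_t(x_t)}\le f_t(q_t)+\tfrac12f_t(x_t)+\tfrac12\sigma\Delta .
\]
So $f_t(x_t)\le2f_t(q_t)+\sigma\|x_t-x_{t-1}\|$ in both settings, and $C_{\mathrm{SSC}}\le25\beta\Gamma\Phi+4\cH(y)$. By Lemma~\ref{lem:phases},
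\[
\E\,C_{\mathrm{SSC}}\le(50\beta K+4)\,\cH(y)+50\beta\Gamma B\,\big(\cM(y)+1\big).
\]
Finally, $N=O(dK^2\log(dK))$, $B=O(dK^2N)$ and $\Gamma=O(\beta(1+\sigma)K^8N\log N)$. Undoing the scaling by $D$ gives the stated $\rho$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}
All instances in this appendix and the next have $x_0=0$, $D=O(1)$ and $C_\opt=O(1)$, and their costs are $O(1)$-Lipschitz on $\cX$. Hence $\sum_tf_t(q_t)=O(C_\cA)$ in both settings, and it suffices to bound $\E\sum_tf_t(q_t)$ from below. Let $\mathbb B$ be the unit ball of $\R^m$ and let $\mathcal S=\{\pm m^{-1/2}\}^m$. For $y$ uniform on $\mathcal S$, fixed $z\in\mathbb B$ and $a>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pr\big(\ip zy>a\big)\le e^{-ma^2/2}.
\end{equation}
In this appendix $m=\lceil1024\ln(2T)\rceil$ and $y$ is uniform on $\mathcal S$.

\begin{lemma}\label{lem:hidden}
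An algorithm chooses $z_1,\dots,z_n\in\mathbb B$, where $n\le T$, and sees $\theta_ty+\xi_t$ after choosing $z_t$. Here the $\xi_t$ are independent $\mathcal N(0,\alpha^2I/m)$ vectors, and $\theta_t\in[-\theta,\theta]$ is a function of $(z_t,y)$. If $512n\theta^2\le\alpha^2$, then with probability at least $1/2$ we have $|\ip{z_t}y|\le1/8$ for all $t\le n$.
\end{lemma}
\begin{proof}
Let $P$ be the joint law of $y$ and the transcript, and let $P_0$ be this law when all $\theta_t$ are zero. Let $E$ be the event that the conclusion fails. Under $P_0$ the queries are independent of $y$, so $P_0(E)\le2ne^{-m/128}\le e^{-m/256}$. By the chain rule, $\mathrm{KL}(P\|P_0)\le nm\theta^2/(2\alpha^2)\le m/1024$. The data processing inequality gives $P(E)\ln(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\ln2$. Hence $P(E)\le\frac14+\frac14$.
\end{proof}

Put $\psi(z)=1-\ip zy$, which is nonnegative on $\mathbb B$ and vanishes at $y$. Call $z$ \emph{typical} if $|\ip zy|\le1/8$. Both oracles below answer exactly when $z$ is not typical. Up to the first such query, the interaction is that of Lemma~\ref{lem:hidden}, where we set $\theta_t=0$ at queries that are not typical.

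(a) Let $\cX=\mathbb B$ and $f_t=\psi^2$, so that $C_\opt\le1$. At a typical $z$, the oracle returns the value $3/4$ and the vector $-2\psi(z)y+\xi_t$. This is allowed, because there $49/64\le f_t\le81/64$ and $\|\nabla f_t\|\ge1$. Apply Lemma~\ref{lem:hidden} with $\theta=9/4$ and $n=\min\{T,\lfloor\alpha^2/2592\rfloor\}$. It gives $\E\sum_tf_t(q_t)\ge3n/8$. If $n=0$, then $\alpha$ is bounded and $\E f_1(q_1)\ge1$ suffices.

(b) Let $\cX=[-1,1]\times\mathbb B$ and $f_t(u,z)=|u|+\delta\psi(z)$, where $\delta=\alpha/\sqrt{512T}$. Again $C_\opt\le1$. When $z$ is typical, the oracle returns the value $|u|+3\delta/4$ and the vector $(\operatorname{sgn}u,\,-\delta y+\xi_t)$, with the convention $\operatorname{sgn}0=1$. The mean of this vector is a subgradient of norm at least $1$, so the answer is allowed. Lemma~\ref{lem:hidden} with $\theta=\delta$ and $n=T$ gives $\E\sum_tf_t(q_t)\ge7\delta T/16=\Omega(\alpha\sqrt T)$.

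In each case, some fixed $y$ does at least as well as the average. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
(a) Let $\cX=[-1,1]^2$ and $\delta=(\alpha/T)^{1/3}$. Answer each query $q_t=(u_t,z_t)$ with the value $\delta^2$ and the vector $(2\delta\operatorname{sgn}u_t,\,0)$. The algorithm is deterministic, so this fixes all its queries. For $y\in[-1,1]$ define
\[
f_t^y(u,z)=\big(\delta+(u-u_t)\operatorname{sgn}u_t-\alpha(z-z_t)\operatorname{sgn}(y-z_t)\big)_+^2 .
\]
This function is $4$-smooth. At $q_t$ its value is $\delta^2$ and its gradient is $2\delta(\operatorname{sgn}u_t,\pm\alpha)$, so the answers satisfy \eqref{eq:bias} for every $y$. Let the oracle be exact at all other points.

We have $f_t^y(0,y)\le\delta^2\,\mathbf 1\{|y-z_t|<\delta/\alpha\}$, whose average over $y\in[-1,1]$ is at most $\delta^3/\alpha=1/T$. So for some $y$, moving to $(0,y)$ and staying there costs at most $2$. For that $y$, the algorithm has $\sum_tf^y_t(q_t)=T\delta^2=(\alpha^2T)^{1/3}$.

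(b) Let $m=\lceil200\alpha^{-2}\ln(6T)\rceil$, $\cX=\mathbb B\times\mathbb B$ and $\delta=\alpha/2$. Draw $y,\xi_1,\dots,\xi_T$ independently and uniformly from $\mathcal S$, and put
\[
f_t(u,z)=\|w\|^2,\qquad w=u-\delta(1-\ip zy)\xi_t .
\]
These functions are $4$-smooth and vanish at $(0,y)$, so $C_\opt\le1$. Let $w_0=u-\delta\xi_t$. The \emph{null answer} consists of the value $\frac34\|w_0\|^2$ and the vector $(2w_0,0)$. It does not depend on $y$. The oracle gives the null answer if
\begin{equation}\label{eq:null}
|\ip zy|\le\alpha/10\qquad\text{and}\qquad\ip u{\xi_t}\le\|u\|/2,
\end{equation}
and it answers exactly otherwise.

We check that this is allowed. Under \eqref{eq:null}, $\|w_0\|^2\ge\|u\|^2-\delta\|u\|+\delta^2\ge\frac34\delta^2$, so $\|w-w_0\|\le\delta\alpha/10\le\frac\alpha8\|w_0\|$. Hence $\frac78\|w_0\|\le\|w\|\le\frac98\|w_0\|$, and the value satisfies A\ref{a:value} with $\beta=2$. The true gradient is $(2w,\,2\delta\ip w{\xi_t}y)$. Its distance from $(2w_0,0)$ is at most $2(\alpha/7+\delta)\|w\|\le\alpha\|\nabla f_t\|$.

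Now run the algorithm on null answers only. Then $q_t$ is independent of $(y,\xi_t)$. By \eqref{eq:hoef}, some query violates \eqref{eq:null} with probability at most $3Te^{-m\alpha^2/200}\le1/2$. If none does, this run coincides with the true one, and $f_t(q_t)\ge\delta^2/2$ in every round. Thus $\E\sum_tf_t(q_t)\ge\alpha^2T/16$, and some fixed choice of $y,\xi_1,\dots,\xi_T$ attains this bound. \hfill$\square$

\end{document}
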